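# Why boosting need not stop at one token

Claude

*Autonomous unpublished manuscript*

## Abstract

Alvarez-Melis, Garg and Kalai showed that a language model can be boosted, in polynomial time, until a given oracle cannot tell its next token from real text. Cao and Vempala extended this to distinguishers that inspect $k$ generated tokens. For advantage $\epsilon$ and a binary vocabulary, their bound on the time per token is $2^{O(k^2/\epsilon^2)}$, which is exponential in $1/\epsilon^2$ already for $k=2$. We give a reduction that runs in polynomial time for every fixed $k$. Over a vocabulary of size $n$, its time per token scales as $n^{2k}(k/\epsilon)^{O(1/\gamma)}$, where $\gamma\in(0,1]$ is a constant of our choice. On every document, its log-loss is at most $1+\gamma$ times that of the initial model, plus a small additive term. A factor $n^{\Omega(k)}$ is unavoidable for black-box reductions. When no increase in log-loss is allowed, we improve the earlier bound to $2^{O(k/\epsilon)}$.

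## 1 Introduction

Suppose that a language model has been fitted to a corpus by maximum likelihood, and that a classifier can still tell its continuations from real ones. One response is to train against the classifier, as a GAN does [6]. Alvarez-Melis, Garg and Kalai [1] showed that one can instead fold the classifier into the model and thereby raise its likelihood. Their main theorem repeats this step until no advantage is left, in polynomial time.

That theorem applies to classifiers that see a real prefix and a *single* generated token. Such a classifier never observes the model reading its own output, which is where errors in generation compound. The natural stronger test shows the classifier $k$ generated tokens. Cao and Vempala [3] proved that boosting still converges against this test and gives a small model. However, each of their boosting steps multiplies the model's running time. This paper removes that blow-up.

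### 1.1 One token or several: where does the time go?

Documents are strings in $\mathcal V^N$, where $|\mathcal V|=n\ge2$. A *model* $q$ is a deterministic map from prefixes $v$ to next-token distributions $q(\cdot\mid v)$. For an extension $y$ of $v$, let $q(y\mid v)$ be the probability that $q$ extends $v$ to $y$. Let $q[f\mid v]$ be the mean of $f$ when $q$ continues $v$.

The corpus $\mathcal S$ has $m$ documents, and $\hat{\mathrm E}$ denotes the average over $x\in\mathcal S$. The log-loss is $\hat L(q)=-\hat{\mathrm E}\log q(x)$, with natural logarithms.

Fix $1\le k\le N$ and $0<\epsilon\le1/2$. For $0\le i<N$, *window* $i$ consists of positions $i+1,\dots,i^+$, where $i^+=\min(i+k,N)$. A *next-$k$-token distinguisher* $g$ is a family of functions $g_i(x)\in[0,1]$, where $g_i$ depends only on $x_{\le i^+}$. Following [1, 3], its advantage is
$$
\hat\beta(g,q)=\frac1N\sum_{i=0}^{N-1}\hat{\mathrm E}\bigl[\,q[g_i\mid x_{\le i}]-g_i(x)\bigr].
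$$

An oracle $\mathrm O_d$ receives a model and returns a distinguisher in time $T_d$. It need not return the best one. Its outputs are described by $s\ge1$ bits, so they lie in a class $\mathcal G$ of size at most $2^s$. Each can be evaluated in time $T_g\ge1$. A model is *$\epsilon$-indistinguishable by* $\mathrm O_d$ if the distinguisher returned for it has advantage below $\epsilon$.

We start from any model $q_0$ with positive probabilities, such as a softmax network. One call to $q_0$ takes time $T_0\ge n$. Put $L_0=\hat L(q_0)$ and $\ell=L_0/N$. Operations on real numbers, including uniform draws from $[0,1]$, have unit cost.

**The obstacle.** A generator that is told where the prompt ends can treat the next $k$ tokens as one symbol and apply [1]. A language model is not told this, so one conditional distribution must serve $k$ overlapping windows. Reweighting a window calls the previous model on all its continuations. That model looks further ahead in turn, and the depth of lookahead grows with every step.

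**The idea.** Our model looks ahead once, forms a plan, and follows it. Eventually it needs a new plan, but a distinguisher could notice a change of plan inside generated text. So when a plan runs low, the model commits to one continuation, sampled from the plan with a fixed key. It replans when the text departs from that continuation. Generated text almost never departs from it, so these changes of plan happen almost entirely inside the prompt.

**Contributions.**

- Our main result, Theorem 2, is a reduction for next-$k$-token distinguishers that is polynomial in $n^k$ and $1/\epsilon$. The resulting model's size bound and number of calls to $q_0$ and the distinguishers depend on neither $m$ nor $N$, given $\ell$.
- Theorem 1 treats the case in which log-loss must decrease at every step. It improves the exponent in [3] from $k^2/\epsilon^2$ to $k/\epsilon$.
- Two examples show that exact likelihood maximizers can need time $2^{\Omega(1/\epsilon)}$ to become indistinguishable, and that black-box reductions need $n^{\Omega(k)}$ resources.

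The table compares the bounds for $n=2$ and $\ell=O(1)$. It omits factors polynomial in $s$, $T_g$ and $T_0$.

| Reduction | Window | Log-loss | Time per token |
|---|---|---|---|
| [1] | $k=1$ | decreases | $\mathrm{poly}(1/\epsilon)$ |
| [3] | any $k$ | decreases | $(k2^k)^{O(k/\epsilon^2)}$ |
| Theorem 1 | any $k$ | decreases | $2^{O(k/\epsilon)}$ |
| Theorem 2 | any $k$ | $\le(1+\gamma)L_0+\epsilon N+O(\log\frac k\epsilon)$ | $4^k(k/\epsilon)^{O(1/\gamma)}$ |

**Organization.** Section 2 reviews earlier work, and Section 3 gives the first example. Section 4 proves Theorem 1. Section 5 builds a model from plans and a key. Section 6 trains the plans and proves Theorem 2. Section 7 discusses limitations, and Appendix A gives the second example.

## 2 Related Work

**Distinguishers and likelihood.** For $k=1$, the main theorem of [1] gives training time $O\bigl(\epsilon^{-2}L_0(T_d/N+nT_g(m+n))\bigr)$. The closest later work is [3]. For constant $n$ and recurrent distinguishers of size $d$, it obtains recurrent networks of size $O(k^2(d+k)/\epsilon^4)$ with the running time in the table. It also shows that minimizing log-loss over networks of a suitably chosen size finds such a model, with no oracle. Our theorems concern the explicit reduction with an oracle, as in [1]. Lemma 1 uses the device from [3] of selecting one residue class of windows modulo $k$.

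**Simulation by boosting.** The regularity lemma of Trevisan, Tulsiani and Vadhan [12] and the leakage simulation lemma of Jetchev and Pietrzak [9] build simple objects that fool a class of tests. Vadhan and Zheng [14] relate such arguments to KL divergence. Leakage simulation handles one fixed division into prompt and continuation. It does not make the simulators for overlapping windows consistent. Our updates use the linear reweighting of [4] and the mixing step of [7].

**Watermarks and parsing.** Inverse-transform sampling with a fixed key comes from the watermarks of Kuditipudi et al. [10]. Christ, Gunn and Zamir [5] sample normally until enough entropy has accumulated and then switch to keyed sampling. We borrow both ideas, and use them to let the model find safe places to replan. Cutting a prefix tree at a probability threshold goes back to Tunstall [13].

**Limits of autoregressive models.** It is well known that a continuation can be easy to check and hard to generate [2, 3, 11]. Appendix A is a quantitative black-box form of this observation.

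## 3 Illustration: likelihood alone against two-token distinguishers

An exponential dependence on $1/\epsilon$ can be real for models that simply maximize likelihood. We show this in a query model, where running time can be bounded from below.

Give each document a fresh context of independent fair bits. The context has two disjoint blocks of size $2^{j-1}$ for each $j\le J$, with parities $\theta_{j,0}$ and $\theta_{j,1}$. The document consists of $J$ pairs of tokens. The first token of pair $j$ reports a fair bit $r$ and a copy of $\theta_{j,r}$ that is flipped with probability $1/4$. The second token reports $\theta_{j,r}$ exactly.

A *$t$-probe model* sees the prefix, reads at most $t$ context bits, and outputs a next-token distribution. In this section, loss and advantage are expectations over both context and document.

**Proposition 1.** *There is a next-2-token distinguisher that reads no context and has advantage $1/(16J)$ against every minimizer of log-loss among $t$-probe models, for every $1\le t<2^J$.*

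*Proof.* The distinguisher outputs 1 exactly when its window is a pair whose two reports of the parity disagree. In real text, each pair disagrees with probability $1/4$.

The loss is minimized separately at each prefix, by outputting the posterior given the bits read. Reading part of a block reveals nothing about its parity. Learning a relevant parity strictly lowers the entropy of the next token. A minimizer therefore learns as many relevant parities as it can afford. Two parities are relevant to the first token of a pair, and one is relevant to the second.

Choose $j$ with $2^{j-1}\le t<2^j$. In earlier pairs the model learns every relevant parity, and in later pairs it learns none. In both cases its reports disagree with probability $1/4$.

In pair $j$, the model knows only one of the two parities when it emits the first token. It knows the selected parity when it emits the second. The reports disagree with probability $\frac12\cdot\frac14+\frac12\cdot\frac12=\frac38$. The excess of $1/8$ is averaged over $2J$ windows. ∎

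Taking $J=\lfloor1/(16\epsilon)\rfloor$ gives an exponential lower bound for these minimizers. The cause is that the model acquires new information in the middle of a window. Both of our reductions control where this can happen.

## 4 Boosting likelihood inside segments

The simplest approach is to let new information enter only at fixed, widely spaced positions. Given $D\ge1$, group the indices $0\le i<N$ into *segments* according to $\lfloor i/D\rfloor$. Put
$$b(i)=\min\bigl(D\lfloor i/D\rfloor+D,\;N\bigr).$$
Window $i$ is *interior* if $i^+\le b(i)$. Define $\hat\beta^\circ$ like $\hat\beta$, still dividing by $N$, but summing over interior windows only.

The last segment has only interior windows. Every other segment has at most $k-1$ windows that are not interior. Hence
$$
\hat\beta(g,q)\le\hat\beta^\circ(g,q)+(k-1)/D. \tag{1}
$$
We will also use the inequality
$$
\log(1+z)\ge z-z^2\qquad(|z|\le1/2). \tag{2}
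$$

**Lemma 1.** *Suppose that $(k-1)/D\le\epsilon/2$ and $\hat\beta(g,q)\ge\epsilon$. Let $\Delta_i(x)=q[g_i\mid x_{\le i}]-g_i(x)$. Split the interior windows into residue classes modulo $k$, and let $I$ be a class maximizing $\sum_{i\in I}\hat{\mathrm E}\Delta_i$. Then*
$$q'(x)=q(x)\prod_{i\in I}\Bigl(1+\frac\epsilon8\Delta_i(x)\Bigr)$$
*is a probability distribution, and $\hat L(q')\le\hat L(q)-N\epsilon^2/(32k)$.*

*Proof.* The windows in $I$ are disjoint. Each factor is positive and has mean 1 under $q$, given the text before its window. Thus $q'$ replaces the conditional law of each of these windows by another probability distribution.

By (1), $\sum_{i\in I}\hat{\mathrm E}\Delta_i\ge\epsilon N/(2k)$. Also $|I|\le\lceil N/k\rceil\le2N/k$. By (2), the loss falls by at least
$$\frac\epsilon8\cdot\frac{\epsilon N}{2k}-\frac{\epsilon^2}{64}\cdot\frac{2N}k=\frac{N\epsilon^2}{32k}.\qquad∎$$

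**Theorem 1.** *Let $D=\max\{1,\lceil2(k-1)/\epsilon\rceil\}$. Starting from $q_0$, apply Lemma 1 for as long as $\mathrm O_d$ returns a distinguisher of advantage at least $\epsilon$. This stops after $T\le32k\ell/\epsilon^2$ updates, each of which lowers the log-loss. The final model is $\epsilon$-indistinguishable by $\mathrm O_d$. One next-token distribution takes time*
$$O\bigl((T+1)Dn^DT_g+n^{D-1}T_0\bigr),$$
*and training takes time $O\bigl((T+1)(T_d+mNn^DT_g)+mNn^{D-1}T_0\bigr)$.*

*Proof.* Log-loss is nonnegative, so Lemma 1 bounds $T$.

Fix the text before a segment, and store the conditional law of the segment on its complete prefix tree. Initializing this tree takes $O(n^{D-1})$ calls to $q_0$. Every reweighted window lies within one segment, so an update of this tree uses only the tree itself and the distinguisher. It costs $O(n^DT_g)$ per window.

To evaluate the model, replay the $T$ updates on one tree. To train, keep one tree for each segment of each training document. Advantages can be computed from these trees, except for windows that cross a boundary. For such a window, enumerating its continuations would require trees for unseen prefixes.

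We avoid that cost by running the following variant. Update whenever $\hat\beta^\circ(g,q)\ge\epsilon/2$, and stop otherwise. The proof of Lemma 1 uses only this inequality, so the bound on $T$ still holds. By (1), an update occurs whenever $\hat\beta(g,q)\ge\epsilon$, and the final advantage is below $\epsilon$. The stated training time refers to this implementation. ∎

For $k=1$ we have $D=1$, and the updates cost $O\bigl(\epsilon^{-2}L_0(T_d/N+mnT_g)\bigr)$ in total. This recovers the theorem of [1]. For $k\ge2$, the trees are still exponentially large in $1/\epsilon$.

## 5 Changing plans without being noticed

To avoid complete trees, the model must be able to replan within a segment. Fix $\gamma\in(0,1]$. From now on, set
$$
D=\Bigl\lceil\frac{8(k+\log(1/\epsilon))}\epsilon\Bigr\rceil,\qquad
\zeta=\frac\epsilon{8k},\qquad
\kappa=\frac\epsilon{8D},\qquad
\eta=\frac\epsilon{4D},
$$
$$
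\sigma=\frac{\epsilon^2}{64D},\qquad
\delta=(\sigma\zeta)^{1/\gamma},\qquad
\tau=\frac{\epsilon^2}{64(s+1)}.
$$
In particular, $1/\delta=(k/\epsilon)^{O(1/\gamma)}$.

**Plans.** For each prefix $u$ with $|u|<N$, a *plan* $\mu_u$ is a distribution on the extensions $y$ of $u$ to length $b(|u|)$. We require
$$
\mu_u(y)\ge\sigma\,q_0(y\mid u). \tag{3}
$$
We use the same notation for conditionals of plans as for models. Plans will be computed on demand. Call $u$ a *candidate* for $v$ if $u$ is a prefix of $v$, possibly $v$ itself, and $|u|$ and $|v|$ lie in the same segment. Each $v$ has at most $D$ candidates.

**The key.** We want a single key to work for the whole corpus, so no entry of it may affect too much of the data. Let $\hat P(z)$ be the fraction of documents beginning with $z$. A prefix $z$ with $|z|<N$ is *heavy* if $\hat P(z)\ge\tau N/D$, and *light* otherwise. The set $H$ of heavy prefixes is closed under taking prefixes. It has at most $D/(\tau N)$ members of each length, so $|H|\le D/\tau$.

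A prefix is *protected* if it extends a heavy prefix by between $0$ and $k-1$ tokens. Protected prefixes are also closed under taking prefixes. There are at most $2n^{k-1}|H|$ of them.

Let $M=\lceil1/\tau\rceil$. The *cell* of a light prefix $v$ is the pair
$$\bigl(\lfloor|v|/D\rfloor\bmod M,\ \text{the shortest light prefix of }v\bigr).$$
There are at most $M(1+n|H|)$ cells. A *key* $\omega$ holds $D$ independent uniform numbers in $[0,1]$ for each cell. We write $\omega(v)$ for the entry of $v$'s cell at *offset* $|v|\bmod D$.

**The model $q^\omega$.** Let $u$ be a candidate for $v$. Say that $v$ is *free for $u$* if $v$ is protected or $q_0(v\mid u)\ge\delta$. Otherwise $v$ is *committed for $u$*, and in that case $v$ is light. The prefix $u$ is free for itself. Along any path from $u$, all free prefixes come before all committed ones.

Each prefix $v$ has an *anchor* $r(v)$, the candidate whose plan is in force. If $D$ divides $|v|$, then $r(v)=v$. The other anchors, and the model itself, are defined by the following rules, where $u=r(v)$.

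- If $v$ is free for $u$, then $q^\omega(w\mid v)=\mu_u(w\mid v)$ and $r(vw)=u$.
- If $v$ is committed for $u$, let the *announced token* $\hat w$ be drawn from $\mu_u(\cdot\mid v)$ by inverse-transform sampling with the number $\omega(v)$. Put
$$q^\omega(w\mid v)=(1-\zeta)\mathbf 1[w=\hat w]+\zeta\,q_0(w\mid v).$$
Set $r(v\hat w)=u$, and set $r(vw)=vw$ for $w\ne\hat w$.

For a fixed key, $q^\omega$ is an ordinary language model. Its output is a function of the prefix alone. We first bound what commitment costs in likelihood.

**Lemma 2.** *For every key $\omega$ and every $x\in\mathcal V^N$,*
$$
\log\frac1{q^\omega(x)}\le(1+\gamma)\log\frac1{q_0(x)}+\epsilon N+\log\frac1\sigma.
$$

*Proof.* Split the $N$ steps of $x$ into maximal runs with the same anchor. Consider a run with anchor $u$, and let $v$ be the prefix reached after its free steps. By (3), these steps have total probability at least $\sigma q_0(v\mid u)$.

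A committed step that emits the announced token has at least its probability under $q_0$. A committed step that emits another token has $\zeta$ times its probability under $q_0$, and it ends the run.

If the run has a committed step, its loss therefore exceeds that of $q_0$ by at most
$$\log\frac1{\sigma\zeta}=\gamma\log\frac1\delta.$$
In this case $q_0(v\mid u)<\delta$, so the excess is at most $\gamma$ times the loss of $q_0$ on the run.

A run with no committed step has excess at most $\log(1/\sigma)$ and is the last run of its segment. Such runs contribute at most $(N/D+1)\log(1/\sigma)$ in total.

It remains to check that $\log(1/\sigma)\le\epsilon D$. Put $a=\epsilon D\ge8+8\log(1/\epsilon)$. Then
$$\log\frac1\sigma=\log(64a)+3\log\frac1\epsilon\le\Bigl(6+\frac a8\Bigr)+\Bigl(\frac{3a}8-3\Bigr)\le a.\qquad∎$$

Next we relate the advantage against $q^\omega$ to the plans. For a candidate $u$ of $v$, define
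$$
\rho(u)=\Pr_\omega[r(u)=u],\qquad
\pi_u(v)=\prod_{\substack{|u|\le j<|v|\\ v_{\le j}\text{ committed for }u}}\mu_u(v_{j+1}\mid v_{\le j}).
$$
The event $r(v)=u$ occurs exactly when $r(u)=u$ and $v$ follows every announcement made after that. Different steps in one segment use different offsets, and hence independent key entries. Therefore
$$
\Pr_\omega[r(v)=u]=\rho(u)\pi_u(v),\qquad
\rho(v)=1-\sum_{u\ne v}\rho(u)\pi_u(v), \tag{4}
$$
where the sum is over candidates for $v$.

Call $v$ *active for $u$* if $\pi_u(v)\ge\kappa$. Put $a_u(v)=\rho(u)\pi_u(v)$ if $v$ is active for $u$, and $a_u(v)=0$ otherwise. Given a distinguisher $g$, define
$$
\Phi_u(y)=\sum_{\substack{|u|\le i<b(|u|)\\ i\text{ interior}}}a_u(y_{\le i})\bigl(\mu_u[g_i\mid y_{\le i}]-g_i(y)\bigr),
\qquad
B(g)=\frac1N\,\hat{\mathrm E}\sum_{j=0}^{N-1}\Phi_{x_{\le j}}(x).
$$
The function $\Phi_u$ depends only on the first $b(|u|)$ tokens of its argument. Neither $\Phi_u$ nor $B$ depends on the key.

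**Lemma 3.** *Every distinguisher $g$ satisfies $\mathrm E_\omega\hat\beta^\circ(g,q^\omega)\le B(g)+\epsilon/4$.*

*Proof.* Fix a document $x$ and an interior window $i$, and let $v=x_{\le i}$. Condition on all key entries with offset less than $i\bmod D$. These determine the anchor $u=r(v)$. The window lies in one segment, so generating it uses only entries on which we have not conditioned.

Fix an extension $y$ of $v$ to length $i^+$. Consider the indices $j$ with $i\le j<i^+$ for which $y_{\le j}$ is committed for $u$. Let $E_y$ be the event that, at each of them, sampling from $\mu_u(\cdot\mid y_{\le j})$ with $\omega(y_{\le j})$ gives $y_{j+1}$.

The probability of $E_y$ is the product of the factors of $\mu_u(y\mid v)$ at these committed steps. On $E_y$, the anchor stays at $u$ while $y$ is generated. So on $E_y$, the probability $q^\omega(y\mid v)$ is at least $(1-\zeta)^k$ times the product of the remaining factors. Under our conditioning, this gives
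$$\mathrm E_\omega\,q^\omega(y\mid v)\ge(1-\zeta)^k\mu_u(y\mid v)\qquad\text{for all }y.$$
The distributions $\mathrm E_\omega q^\omega(\cdot\mid v)$ and $\mu_u(\cdot\mid v)$ of the window are therefore within $k\zeta$ in total variation.

Now remove the conditioning and use (4):
$$
\mathrm E_\omega\,q^\omega[g_i\mid v]-g_i(x)\le k\zeta+\sum_u\rho(u)\pi_u(v)\bigl(\mu_u[g_i\mid v]-g_i(x)\bigr).
$$
Replacing the weights by $a_u(v)$ changes the sum by at most $D\kappa$. Sum over interior $i$, divide by $N$, and average over $x$. Exchanging the sums over $i$ and $u$ gives $B(g)$, and $k\zeta+D\kappa=\epsilon/4$. ∎

The oracle sees the key. We therefore need one key to be good for all of $\mathcal G$ at once.

**Lemma 4.** *Fix the plans. With probability at least $1/2$ over $\omega$, every $g\in\mathcal G$ satisfies $\hat\beta(g,q^\omega)\le B(g)+\epsilon/2$.*

*Proof.* Fix $g$, and consider the term $q^\omega[g_i\mid v]$ for an interior window $i$ and $v=x_{\le i}$.

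If $v$ is heavy, then all prefixes of $v$ are protected. So are all prefixes at which the model is called while generating the window. The term does not depend on the key.

If $v$ is light, the term uses key entries only at light prefixes in the segment of $v$. Each of these is a prefix or an extension of $v$, so it has the same cell as $v$.

Thus $\hat\beta^\circ(g,q^\omega)$ is a constant plus a sum of independent variables, one for each cell $c$. The variable for $c$ ranges over an interval of length at most $W_c$, the fraction of all pairs $(x,i)$ for which $x_{\le i}$ has cell $c$. At most $N/(DM)+1$ segments share a residue modulo $M$. If the second component of $c$ is $z$, then $z$ is light, and so
$$
W_c\le\hat P(z)\,\frac DN\Bigl(\frac N{DM}+1\Bigr)\le\frac1M+\tau\le2\tau.
$$
Since $\sum_cW_c\le1$, we get $\sum_cW_c^2\le2\tau$.

By Hoeffding's inequality [8], the sum exceeds its mean by more than $\epsilon/8$ with probability at most
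$$\exp\Bigl(-\frac{2(\epsilon/8)^2}{2\tau}\Bigr)=e^{-(s+1)}.$$
A union bound over $\mathcal G$ gives failure probability at most $1/2$. Outside this event, Lemma 3 and (1) give $\hat\beta(g,q^\omega)\le B(g)+\epsilon/4+\epsilon/8+\epsilon/8$. ∎

## 6 Efficient Reduction for Multi-Token Distinguishers

By Lemma 4, a distinguisher that succeeds against $q^\omega$ will usually have large $B(g)$. We now show that such a distinguisher raises the likelihood of the plans. Define their combined log-loss by
$$
\Psi(\mu)=\frac1N\,\hat{\mathrm E}\sum_{j=0}^{N-1}\log\frac1{\mu_{x_{\le j}}(x_{\le b(j)})}\ \ge0.
$$
Each token is counted by at most $D$ plans. So the initial plans $\mu_u=q_0(\cdot\mid u)$ have $\Psi\le D\ell$.

**Lemma 5.** *Suppose that $B(g)\ge\epsilon/2$. For every $u$, define*
$$
\mu'_u(y)=(1-\sigma)\,\mu_u(y)\bigl(1+\eta\,\Phi_u(y)\bigr)+\sigma\,q_0(y\mid u). \tag{5}
$$
*Then each $\mu'_u$ is a plan, and $\Psi(\mu')\le\Psi(\mu)-\epsilon^2/(32D)$.*

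*Proof.* Under $\mu_u$, the $i$-th term of $\Phi_u$ has mean zero given $y_{\le i}$. Also $|\eta\Phi_u|\le\eta D\le1/2$. Hence $\mu_u(1+\eta\Phi_u)$ is a probability distribution. So is $\mu'_u$, and it satisfies (3).

By (4), $\sum_ua_u(v)\le1$ for every $v$. For any document $x$ and any segment of length $d\le D$, the sum of $|\Phi_{x_{\le j}}(x)|$ over $j$ in the segment is therefore at most $d$. The sum of their squares is then at most $d^2\le Dd$. Summing over segments gives
$$\sum_{j=0}^{N-1}\Phi_{x_{\le j}}(x)^2\le DN.$$
Drop the last term of (5), and apply (2) together with $\log(1-\sigma)\ge-2\sigma$:
$$
\Psi(\mu)-\Psi(\mu')\ge\eta B(g)-\eta^2D-2\sigma
\ge\frac{\epsilon^2}{8D}-\frac{\epsilon^2}{16D}-\frac{\epsilon^2}{32D}=\frac{\epsilon^2}{32D}.\qquad∎
$$

It follows that at most $T^*=32D^2\ell/\epsilon^2$ such updates can occur. The next lemma shows that their costs do not multiply.

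**Lemma 6.** *Suppose that the plans result from at most $T^*$ updates (5) of the initial plans. Given $H$, the key and the list of distinguishers used, any next-token distribution of $q^\omega$ can be computed in time*
$$
C=n^{2k}\,s\,(1+\ell)^2\,(k/\epsilon)^{O(1/\gamma)}\,(T_g+T_0).
$$
*The same bound holds for computing a value $\Phi_u(x)$ for a new distinguisher.*

*Proof.* **Few prefixes are active.** Fix $u$ and any plan $\mu_u$. At most $1/\delta$ prefixes of each length have $q_0(v\mid u)\ge\delta$. So the number of prefixes that are free for $u$ is at most
$$F=2n^{k-1}|H|+D/\delta.$$
A minimal committed prefix $z$ is a child of a free prefix, so there are at most $nF$ of them. For $v$ extending such a $z$, we have $\pi_u(v)=\mu_u(v\mid z)$. Hence $z$ has at most $1/\kappa$ active extensions of each length. The number of prefixes active for $u$ is at most
$$
A=F\,(1+nD/\kappa)\le n^ks\,(k/\epsilon)^{O(1/\gamma)}.
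$$
Since $\pi_u$ never increases along a path, the active prefixes form a subtree rooted at $u$.

**Each plan has a small representation.** We maintain a tree of extensions of $u$ in which every internal node has all $n$ children. The invariant is that $\mu_u(y)/q_0(y\mid u)$ is constant on the extensions of each leaf. We store this ratio at each leaf, and $q_0(v\mid u)$ at each node $v$. Initially the tree is the single leaf $u$, with ratio 1.

Summing upward gives the probability under $\mu_u$ of every node. At and below a leaf, the conditionals of $\mu_u$ equal those of $q_0$. A leaf can be expanded with one call to $q_0$, and its children inherit its ratio.

To perform an update, find the active prefixes by a search from $u$, expanding leaves as needed. Then make internal every node of length less than $b(|u|)$ that extends an active prefix by at most $k-1$ tokens. Together these operations add at most $2n^kA$ nodes.

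Every active prefix is now internal. So the leaf above a string $y$ determines which prefixes of $y$ are active. If $y_{\le i}$ is active and $i$ is interior, that leaf has length at least $i^+$, so it also determines $g_i(y)$. Therefore $\Phi_u$ is constant on the extensions of each leaf, and (5) preserves the invariant.

Allowing for one extra distinguisher, the tree has at most $R=1+2(T^*+1)n^kA$ nodes. Given the number $\rho(u)$, one pass over the tree per window computes all required values of $g_i$, of $\mu_u[g_i\mid\cdot\,]$ and of $\Phi_u$. An update thus costs $O(DR(T_g+T_0))$.

To recognize protected prefixes and cells, store $H$ as a trie and let each node record its longest heavy prefix, if any. This costs $O(1+|H|)$ at the root and $O(1)$ at every other node.

**Few plans are needed.** The update of $\mu_u$ depends on other plans only through $\rho(u)$. By (4), this number is determined by the current plans of the candidates for $u$. No plan rooted at a proper extension of $u$ is consulted.

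To evaluate $q^\omega(\cdot\mid v)$, we therefore keep one tree for each of the at most $D$ candidates for $v$, and replay the updates in order. Before each update, we compute the values of $\rho$ from (4), shortest candidate first. This takes $\mathrm{poly}(D)\,T_0$ time. After the last update, we follow the anchor rules from the start of the segment to $v$.

The total time is at most $\mathrm{poly}(D)\,(T^*+1)\,R\,(T_g+T_0)$, which is within the stated bound. One further update on the same trees computes $\Phi_u$ for a new distinguisher. ∎

> **Algorithm 1: Boosted plans.**
>
> **Input:** model $q_0$, corpus $\mathcal S$, oracle $\mathrm O_d$, parameters $k,s,\epsilon,\gamma$.
>
> Compute $H$. Start with an empty list of distinguishers, which represents the plans $\mu_u=q_0(\cdot\mid u)$. Repeat:
>
> 1. Draw a fresh key $\omega$, and let $g\leftarrow\mathrm O_d(q^\omega)$.
> 2. If $\hat\beta(g,q^\omega)<\epsilon$, output $q^\omega$ and stop.
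> 3. If $B(g)\ge\epsilon/2$, append $g$ to the list. This applies (5) to all plans.

**Theorem 2.** *For every initial model $q_0$ with positive probabilities, every oracle $\mathrm O_d$ for next-$k$-token distinguishers, and every $\gamma\in(0,1]$, Algorithm 1 stops with probability 1. Its output $q$ satisfies the following.*

1. *The model $q$ is $\epsilon$-indistinguishable from $\mathcal S$ by $\mathrm O_d$.*
2. *For every document $x$, whether or not it is in the corpus,*
$$\log\frac1{q(x)}\le(1+\gamma)\log\frac1{q_0(x)}+\epsilon N+O\Bigl(\log\frac k\epsilon\Bigr).$$
3. *Each next-token distribution of $q$ is computable in time*
$$C=n^{2k}\,s\,(1+\ell)^2\,(k/\epsilon)^{O(1/\gamma)}\,(T_g+T_0).$$
4. *The model $q$ is specified by $q_0$, at most $T^*=O\bigl(\ell\,(k+\log\frac1\epsilon)^2/\epsilon^4\bigr)$ distinguishers, and $ns^2(k/\epsilon)^{O(1)}$ further numbers.*

*In expectation, the algorithm makes at most $2(T^*+1)$ oracle calls and runs in time*
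$$O\Bigl((T^*+1)\bigl(T_d+(s+mNn^k)\,C\bigr)\Bigr).$$

*Proof.* By Lemma 5, the list always represents valid plans and never has more than $T^*$ entries.

In each iteration, the plans are fixed before the key is drawn. So, given the past, the event of Lemma 4 has probability at least $1/2$. On that event, $\hat\beta(g,q^\omega)\ge\epsilon$ implies $B(g)\ge\epsilon/2$, whichever $g$ the oracle returns. The iteration then either stops or extends the list. The expected number of iterations is therefore at most $2(T^*+1)$.

Property 1 is the stopping rule. Property 2 is Lemma 2, and property 3 is Lemma 6. For property 4, the model stores the list, the trie $H$ with at most $D/\tau$ nodes, and the last key, which has at most $DM(1+n|H|)$ entries.

It remains to bound the cost of one iteration. Drawing a key takes time $O(sC)$. Computing $\hat\beta$ takes $O(n^k)$ evaluations of the model and of $g$ for each of the $mN$ windows. Computing $B$ takes $mN$ evaluations of the functions $\Phi_u$. Lemma 6 gives the stated time, which also covers the initial construction of $H$. ∎

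For fixed $\gamma$, the reduction is thus polynomial whenever $n^k$ is. This includes every constant $k$ over any vocabulary, and logarithmic $k$ over a vocabulary of constant size. When $N>D/\tau$, the set $H$ is empty, and the factor $n^{2k}$ in $C$ improves to $n^{k+1}$.

Only the training time uses the fact that $\hat{\mathrm E}$ is an average over a corpus. Replace it by expectation under any distribution $p$, and take the oracle that maximizes the advantage over a class closed under $g\mapsto1-g$. The same proof shows that there is a model with properties 2–4 against which *every* member of the class has absolute advantage below $\epsilon$ on fresh documents from $p$. This is the notion of indistinguishability used in [3].

## 7 Discussion and conclusions

The polynomial-time reduction of [1] does not depend on showing the distinguisher only one token. Any initial model can be made indistinguishable on windows of any fixed length in polynomial time, at a small cost in log-loss.

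That cost is the main limitation of our result. Theorem 2 is polynomial for each fixed $\gamma$, but its degree grows as $1/\gamma$. Theorem 1 never increases the loss, but it is exponential in $k/\epsilon$. We do not know whether a polynomial-time reduction can guarantee $\hat L(q)\le\hat L(q_0)$ for $k\ge2$. Proposition 1 shows only that, in a query model, exact loss minimization under a time budget does not provide such a reduction.

Our models are also general programs over real numbers. We do not give the recurrent-network implementation or the bit-precision analysis that [3] provides. Finally, the key is longer than the $s$ bits that describe a distinguisher, and we make no claim about larger distinguishers that could store it.

## Broader Impact

This work is theoretical, and its polynomials are too large for direct use. It gives some reason for caution about detectors of generated text: a bounded class of detectors that inspect short windows can be defeated at a small cost in perplexity. Passing such tests says nothing about whether the text is true or safe.

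## References

[1] D. Alvarez-Melis, V. Garg and A. T. Kalai. Why GANs are overkill for NLP. arXiv:2205.09838. Published as "Are GANs overkill for NLP?", NeurIPS 2022.

[2] G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen and L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

[3] X. Cao and S. S. Vempala. Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.

[4] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[5] M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. COLT 2024.

[6] I. Goodfellow et al. Generative adversarial nets. NIPS 2014.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

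[9] D. Jetchev and K. Pietrzak. How to fake auxiliary input. TCC 2014.

[10] R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.

[11] C.-C. Lin, A. Jaech, X. Li, M. R. Gormley and J. Eisner. Limitations of autoregressive models and their alternatives. NAACL 2021.

[12] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[13] B. P. Tunstall. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology, 1967.

[14] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.

## A The dependence on $n^k$

Consider models that use the distinguisher as a black box and start from the uniform $q_0$. The next proposition shows that, to reach advantage $1/(8k)$, such a model may need either $\Omega(n^k)$ bits of description or $\Omega(n^k/k)$ calls per token.

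**Proposition 2.** *Let $K=n^k\ge100$ and $N=2k$. Fix at most $2^{K/10}$ procedures, each of which computes next-token distributions with at most $t$ calls to a distinguisher, where $kt+1\le K/32$. There are a corpus and a next-$k$-token distinguisher $g$ whose advantage exceeds $1/(8k)$ against every one of these procedures, run with access to $g$.*

*Proof.* Mark each document $zy$, with $z,y\in\mathcal V^k$, independently with probability $2/K$. Let $g_k$ be the indicator of being unmarked, and let every other $g_i$ be zero. For each $z$, put one document $zy$ in the corpus, choosing a marked one if possible.

The expected fraction of unmarked documents in the corpus is at most $e^{-2}$. By Markov's inequality, this fraction exceeds $1/4$ with probability at most $4e^{-2}<0.55$.

Fix a procedure. Say that it *succeeds* on a marking if it completes a uniform $z$ to a marked document with probability at least $1/2$. Run it once on each $z$, and query each completed document. This experiment makes at most $K(kt+1)\le K^2/32$ queries. Each newly queried document is marked with probability $2/K$, independently of the past. The number of marked documents found is therefore dominated by a binomial variable of mean at most $K/16$. By the Chernoff bound, it reaches $K/4$ with probability at most $(e/4)^{K/4}$.

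On a marking where the procedure succeeds, the number of marked completions is at most $K$ and has mean at least $K/2$. It therefore reaches $K/4$ with probability at least $1/3$. So the procedure succeeds on a random marking with probability at most $3(e/4)^{K/4}$. By a union bound, some procedure succeeds with probability at most $3\cdot2^{K/10}(e/4)^{K/4}<1/4$.

Hence there is a marking for which no procedure succeeds and at most a quarter of the corpus is unmarked. For this marking, every advantage exceeds $\frac1{2k}\bigl(\frac12-\frac14\bigr)=\frac1{8k}$. ∎
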